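# Balancing a latent covariate together with its measurements: An impossibility result for latent traits and a sharp threshold for latent classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propensity score weighting on the inclusive factor score targets balance on a latent covariate $X$, but it leaves the items $W_1,\dots,W_K$ that measure $X$ unbalanced. This causes bias if an item is related to the outcome beyond $X$. We ask whether other weights can balance both. For conditionally independent categorical items, we show that nonnegative weights can balance every pair $(X,W_k)$ only if the true propensity score takes finitely many values. This needs no assumption on the distribution or dimension of $X$, and it rules out the usual latent trait models. If $X$ is a latent class variable, a single set of nonnegative weights can balance $X$ jointly with every set of $s$ items, up to a sharp threshold in $s$. We determine the threshold for arbitrary items, to within $O(\sqrt{K\log K})$. It equals the sum over items of the squared Hellinger distances between the two closest classes when no response has a likelihood ratio above $3+2\sqrt2$, and it is always between half this sum and the whole sum. Below the threshold, the weights can be kept essentially within the range of the true inverse probability weights.

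## 1. Introduction

Propensity score (PS) analysis is usually judged by the balance it achieves. When a confounder is latent, one can seek balance on the latent variable or on the items that measure it. Nguyen and Stuart (2020) addressed the first goal. Their proxy is the posterior mean of the latent variable given the items, the observed covariates and the exposure, estimated by the *inclusive factor score* (iFS). They proved that balancing this proxy balances the mean of the latent variable.

In their analysis of school suspension, the two goals conflict. Weighting on the iFS moves the standardized difference in the mean academic item score from $-0.50$ to $+0.23$. As they explain, some difference is to be expected, and their surrogacy assumption makes it harmless. But surrogacy is a strong assumption. A report of weapon use, for instance, may predict arrest for reasons that a general violence factor does not capture.

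We therefore ask whether the conflict belongs to the iFS or to the problem. *Can weights chosen without the outcome balance the latent covariate jointly with each of its items? If so, with how many items at a time?*

### 1.1 The weighting function approach

McCaffrey, Lockwood and Setodji (2013) and Lockwood and McCaffrey (2016) characterize the functions of error-prone measurements and exposure that balance the true covariate. The treatment bridge functions of proximal causal inference play the same role (Cui et al., 2024). Wen and Yan (2024) quantify the imbalance left in the true covariate when entropy balancing is applied to its measurements. These works assume that the measurements used in the weights are unrelated to the outcome given the true covariate and exposure, so they do not need joint balance.

### 1.2 The invalid proxy approach

Other work lets some proxies affect the outcome. Rakshit, Shi and Tchetgen Tchetgen (2025) and Jung (2026) compare several effect estimates and take a median or a plurality. Saha, Bates and Shah (2026) model the outcome given a categorical confounder and its proxies. These methods use the outcome, so they fall outside the design stage in the sense of Rubin (2007).

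Closest to our question are the fortified treatment bridge functions of Yu, Shi and Tchetgen Tchetgen (2025). Given a valid outcome proxy and a completeness condition, these balance the confounder jointly with an unknown set of invalid proxies. Their setting allows more dependence than ours. The existence of such a function is an assumption there, and its sign is unrestricted. We study when nonnegative weights exist, since these are the weights that produce an actual reweighted or matched population.

Section 2 gives the setting. Section 3 treats continuous latent covariates, and Section 4 gives the threshold for latent classes, which is our main result. Section 5 connects it to known results, Section 6 gives two examples, and Section 7 discusses limitations.

## 2. Setting, Notation and Two Notions of Balance

We work within one level of the observed covariates and omit them from the notation. Let $A$ be a binary exposure, $Y^{(0)},Y^{(1)}$ the potential outcomes, and $Y=Y^{(A)}$. The estimand is the average causal effect (ACE). We assume

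$$A\perp\!\!\!\perp (W,Y^{(0)},Y^{(1)})\mid X,\qquad 0<e(X)<1,\quad\text{where } e(X)=\mathrm P(A=1\mid X).$$

We do *not* assume that $W$ is independent of the potential outcomes given $X$.

The $K\ge2$ items are independent given $X$. Except in Proposition 1, each has finitely many categories, with probabilities $f_k(w\mid X)>0$. Items may differ in their distributions and numbers of categories. For $S\subseteq\{1,\dots,K\}$, write $W_S=(W_k)_{k\in S}$.

A weighting function is $Q=q_A(W)$. It may depend on the true distribution of $(X,W,A)$. Call it *balancing of order $s$* if

$$\mathrm E[AQ\mid X,W_S]=\mathrm E[(1-A)Q\mid X,W_S]\quad\text{for all }|S|\le s.$$

This says that $(X,W_S)$ has the same weighted distribution in the two exposure groups. Call $Q$ *unbiased of order $s$* if both sides equal 1, so that both groups represent the full population. Equivalently,

$$\mathrm E[q_a(W)\mid X,W_S]=\frac1{\mathrm P(A=a\mid X)}\quad\text{for }a=0,1\text{ and all }|S|\le s.\tag{1}$$

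Order 0 is the condition of McCaffrey et al. (2013). Randomized weights, such as those from random matching, add nothing, because they can be replaced by their means given $(W,A)$.

To see what (1) provides, suppose that

$$\mathrm E[Y^{(a)}\mid X,W]=\sum_{|S|\le s}\phi_{aS}(X,W_S)\tag{2}$$

for unknown bounded functions $\phi_{aS}$. Conditioning term by term, (1) gives $\mathrm E[(2A-1)QY]=\text{ACE}$. Already at order 1, *every* item may affect the outcome and interact with $X$. Conversely, (1) is necessary for this identity to hold for all such outcomes, even if only one unknown term in (2) is nonzero.

## 3. The Conflict Between Item Balance and Latent Balance When $X$ Is Continuous

In familiar models the conflict takes the form of an exact identity. Write $\Delta_Q(U)=\mathrm E[(2A-1)QU]$ for the weighted difference in means. All numbered results are proved in the Appendix.

**Proposition 1.** *Let $X\sim\mathrm N(0,1)$ and $e(x)=\mathrm{expit}(\beta_0+\beta x)$. Let each item be categorical or normal, with $f_k(w\mid x)=b_k(w)\exp\{\alpha_kwx-\psi_k(x)\}$. Put $T=\sum_k\alpha_kW_k$ and $g(x)=x+\mathrm E[T\mid X=x]+\beta e(x)$. Every weighting function with finite variance and $\mathrm E[AQ]=\mathrm E[(1-A)Q]=1$ satisfies*

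$$\Delta_Q(g(X))-\Delta_Q(T)=\beta.$$

This covers linear factor, two-parameter logistic and generalized partial credit models. The function $g$ is increasing, so $g(X)$ is the latent variable on another scale. Weighting can only move imbalance between the latent variable and the item score. Weights that balance $T$ leave a difference of $\beta$ in $g(X)$. Weights that balance the distribution of $X$ leave a difference of exactly $-\beta$ in $T$.

One might hope to escape with another link function, a multidimensional $X$, or a different target population. For categorical items, none of these helps.

**Theorem 1.** *Let $X$ take values in any measurable space. If a nonnegative weighting function, not identically zero, is balancing of order 1, then $e(X)$ almost surely belongs to a finite set.*

In particular, take a normal latent trait, conditionally independent ordinal items, and a logit or probit exposure model with nonzero slope. No nonnegative weighting balances all the pairs $(X,W_k)$.

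Nor can such balance be approached with a fixed set of items. The normalized nonnegative weights form a compact set, so the largest total variation imbalance among these pairs has a positive minimum.

## 4. How Many Items Can Be Balanced When $X$ Is a Latent Class

Theorem 1 leaves room for latent classes. Let $X\in\{1,\dots,M\}$, with $M\ge2$, positive class probabilities and distinct values $e(1),\dots,e(M)$. Define

$$s^*=\text{the largest }s\le K\text{ for which a nonnegative weighting function is unbiased of order }s,$$

with $s^*=-1$ if there is none. Whether a given $s$ is attainable is a linear programming problem, but its size is exponential in $K$.

### 4.1 The capacity of a set of items

Call a score $v$ on the categories of an item *admissible* for a distribution $f$ if

$$v(w)\le1\text{ for all }w,\qquad \sum_w f(w)\,\frac{v(w)}{2-v(w)}\le0.$$

For classes $x\ne y$, define

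$$\mathcal C_{xy}=\sup\ \sum_{k=1}^K\min_w\{\lambda v_k(w)+(1-\lambda)v_k'(w)\}.\tag{3}$$

The supremum is over $\lambda\in[0,1]$, scores $v_k$ admissible for $f_k(\cdot\mid x)$, and scores $v_k'$ admissible for $f_k(\cdot\mid y)$. In the variables $\lambda$, $\lambda v_k$ and $(1-\lambda)v_k'$, this is a convex program whose size is linear in the total number of categories. We call $\mathcal C=\min_{x\ne y}\mathcal C_{xy}$ the *capacity* of the items.

The capacity is governed by the sum of the items' squared Hellinger distances,

$$\mathcal H_{xy}=\sum_{k=1}^K\Big\{1-\sum_w\sqrt{f_k(w\mid x)f_k(w\mid y)}\Big\}.$$

**Proposition 2.** *For any items, $\mathcal H_{xy}/2\le\mathcal C_{xy}\le\mathcal H_{xy}$. If all the ratios $f_k(w\mid x)/f_k(w\mid y)$ and their reciprocals are at most $3+2\sqrt2\approx5.83$, then $\mathcal C_{xy}=\mathcal H_{xy}$.*

### 4.2 The threshold

**Theorem 2.** *There is a constant $c$, depending only on $M$ and $e(1),\dots,e(M)$, such that the following hold for every set of $K\ge2$ items.*

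1. *If $0\le s\le\mathcal C-c\sqrt{K\log K}$, there is an unbiased weighting function of order $s$ such that, for both $a$ and every response pattern $w$,*
$$\min_x\frac1{\mathrm P(A=a\mid X=x)}-\frac1K\ \le\ q_a(w)\ \le\ \max_x\frac1{\mathrm P(A=a\mid X=x)}+\frac1K.$$
2. *If $s\ge\mathcal C+c\sqrt{K\log K}$, no nonnegative weighting function is unbiased of order $s$.*

*Consequently $s^*=\mathcal C+O(\sqrt{K\log K})$.*

Below capacity, one set of weights is exactly unbiased for all outcomes of the form (2), and it is hardly more extreme than the weights we would use if $X$ were observed. Above capacity, no nonnegative weights do this, however large we allow them to be. The strength of confounding affects only the error term.

The idea is as follows. Start from the response distribution of class $x$, and multiply it by a sum of functions of $s$ items each. Condition (1) forces $q_a$ to keep the same mean under every distribution obtained in this way. The capacity is the order at which two classes can be tilted to nearly the same distribution. At that point $q_a$ would need two different means.

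**Corollary 1.** *Suppose there are two classes, and each item is a binary report of the class with error probability $p\in(0,1/2)$. As $K\to\infty$,*

$$\frac{s^*}K\longrightarrow\begin{cases}1-2\sqrt{p(1-p)},& p\ge(2-\sqrt2)/4,\\[4pt] \dfrac{1-4p}{2-4p},& p\le(2-\sqrt2)/4.\end{cases}$$

For $p=0.1$, $0.2$ and $0.3$, the limits are $0.375$, $0.2$ and about $0.083$. Letting $p\to0$ shows that the factor $1/2$ in Proposition 2 cannot be improved.

## 5. Connection to Known Results about Signed Weights and Limited Independence

### 5.1 Signed weights

For a discrete hidden variable with three proxies, functions whose conditional means survive conditioning on one proxy are used to build influence functions (Zhou & Tchetgen Tchetgen, 2024; Guo, Wen, & Shpitser, 2026). A routine extension shows the role of nonnegativity in Theorem 2.

Take two classes, and suppose each item's distribution differs between them. Choose $\xi_k=\xi_k(W_k)$ with $\mathrm E[\xi_k\mid X]=1\{X=2\}$, and let

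$$\rho=\sum_{I:\,|I|>K/2}\ \prod_{k\in I}\xi_k\prod_{k\notin I}(1-\xi_k).\tag{4}$$

Conditioning on $(X,W_S)$ replaces each $\xi_k$ outside $S$ by $1\{X=2\}$. If $|S|<K/2$, these items form a majority, so $\mathrm E[\rho\mid X,W_S]=1\{X=2\}$. Affine functions of $\rho$ therefore satisfy (1).

Signed weights thus reach every order below $K/2$, however weak the items are. Nonnegativity is what ties the attainable order to the information in the items.

### 5.2 Limited independence

For nonnegative weights, (1) says that the weighted items are $s$-wise independent within each class, with unchanged marginals. Our proofs borrow from the study of such distributions.

The upper bound uses polynomial sandwiching (Bazzi, 2009; Benjamini, Gurel-Gurevich, & Peled, 2012). It also uses squares of low-degree polynomials, as in the linear programming bounds of coding theory (McEliece et al., 1977). The lower bound corrects an approximate solution to an exact one, a strategy also used by Sherstov (2009). Its key estimate is related to inequalities for polynomials with a prescribed zero (Lachance, Saff, & Varga, 1979).

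Our problem differs in that one function must reweight several product distributions at once. To our knowledge, the threshold for this problem has not been determined before.

## 6. Two Examples

**The suspension study.** Table 1 collects standardized mean differences from Table 1 of Nguyen and Stuart (2020).

*Table 1. Standardized mean differences, exposed minus unexposed.*

| | Unweighted | Weighted on mean scores | Weighted on iFSs |
|---|---:|---:|---:|
| Achievement, mean score | −0.50 | 0.01 | 0.23 |
| Achievement, iFS | −0.75 | −0.28 | −0.01 |
| Violence, mean score | 0.39 | −0.02 | −0.09 |
| Violence, iFS | 0.55 | 0.08 | −0.03 |

Their fitted exposure coefficients are $-0.607$ for achievement and $0.306$ for violence. For both constructs, balancing the mean score leaves an iFS difference with the sign of the coefficient. Balancing the iFS leaves a mean score difference with the opposite sign. This is the pattern of Proposition 1. The comparison is only qualitative, since their model has two factors and cumulative links.

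**Three items and two classes.** Let three binary items be endorsed with probability $0.1$ in class 1 and $0.9$ in class 2, and let $e(1)=1/4$ and $e(2)=1/2$. For $0,1,2,3$ endorsements, (4) gives $256\rho=13,-77,333,243$. The resulting weights are positive and unbiased of order 1.

*Table 2. Weights that balance the class jointly with each item.*

| Endorsements | 0 | 1 | 2 | 3 |
|---|---:|---:|---:|---:|
| Exposed, $q_1=4-2\rho$ | 3.90 | 4.60 | 1.40 | 2.10 |
| Unexposed, $q_0=(4+2\rho)/3$ | 1.37 | 1.13 | 2.20 | 1.97 |

The weights are not monotone in the number of endorsements. Within each exposure group the iFS is monotone in that number, so a PS model monotone in the iFS cannot produce them.

## 7. Discussion

For a continuous latent confounder, the conflict seen after iFS weighting cannot be removed by choosing better weights. With categorical items, every nonnegative weighting leaves some pair $(X,W_k)$ unbalanced. For latent classes, exact joint balance is possible, and the number of items it can cover is set by the capacity.

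The impossibility concerns weights chosen without the outcome, and it does not imply that the effect is unidentified. With normal items and a logit exposure model, each item gives its own order-0 weighting function (McCaffrey et al., 2013). If the outcome depends on fewer than half the items, the median of the resulting contrasts is the ACE. Yet by Proposition 1, when $\beta\ne0$, no single weighting function with finite variance protects against even one unknown item.

Our results are about population weights. We have not studied their estimation, residual dependence among items, or direct effects of items on exposure. The constant in Theorem 2 is not optimized, so the theorem is informative for long instruments. For short ones, (1) can be solved directly as a linear program.

## References

Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing, 38*, 2220–2272.

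Benjamini, I., Gurel-Gurevich, O., & Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry.* Springer.

Cui, Y., Pu, H., Shi, X., Miao, W., & Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association, 119*, 1348–1359.

Diaconis, P., & Ylvisaker, D. (1979). Conjugate priors for exponential families. *Annals of Statistics, 7*, 269–281.

Guo, H., Wen, B. Y., & Shpitser, I. (2026). Proximal identification and estimation in front-door causal structures with unobserved confounding of the mediator. arXiv:2607.10515.

Jung, Y. (2026). Proximal balancing for causal effect estimation under unmeasured confounding. arXiv:2609.40051.

Lachance, M., Saff, E. B., & Varga, R. S. (1979). Inequalities for polynomials with a prescribed zero. *Mathematische Zeitschrift, 168*, 105–116.

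Lockwood, J. R., & McCaffrey, D. F. (2016). Matching and weighting with functions of error-prone covariates for causal inference. *Journal of the American Statistical Association, 111*, 1831–1839.

McCaffrey, D. F., Lockwood, J. R., & Setodji, C. M. (2013). Inverse probability weighting with error-prone covariates. *Biometrika, 100*, 671–680.

McEliece, R. J., Rodemich, E. R., Rumsey, H., & Welch, L. R. (1977). New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. *IEEE Transactions on Information Theory, 23*, 157–166.

Nguyen, T. Q., & Stuart, E. A. (2020). Propensity score analysis with latent covariates: Measurement error bias correction using the covariate's posterior mean, aka the inclusive factor score. *Journal of Educational and Behavioral Statistics, 45*, 598–636. arXiv:1907.12709.

Rakshit, P., Shi, X., & Tchetgen Tchetgen, E. (2025). Adaptive proximal causal inference with some invalid proxies. Preprint.

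Rubin, D. B. (2007). The design versus the analysis of observational studies for causal effects. *Statistics in Medicine, 26*, 20–36.

Saha, A., Bates, S., & Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Sherstov, A. A. (2009). Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. arXiv:0910.4224.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics, 8*, 171–176.

Wen, X., & Yan, Y. (2024). Covariate balancing with measurement error. arXiv:2406.09163.

Yu, M., Shi, X., & Tchetgen Tchetgen, E. J. (2025). Fortified proximal causal inference with many invalid proxies. arXiv:2506.13152.

Zhou, Y., & Tchetgen Tchetgen, E. (2024). Causal inference with a hidden treatment. arXiv:2405.09080.

## Appendix

### Proof of Proposition 1

The density of $X$ given $(W,A)$ is proportional to $\exp\{x(T+\beta A)-G(x)\}$, where

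$$G(x)=x^2/2+\sum_k\psi_k(x)+\log\{1+\exp(\beta_0+\beta x)\},\qquad G'=g.$$

The derivative of this density integrates to zero, as in Diaconis and Ylvisaker (1979). Hence $\mathrm E[g(X)\mid W,A]=T+\beta A$. Multiply by $(2A-1)Q$ and take expectations. ∎

### Proof of Theorem 1

If one of $q_0,q_1$ vanished identically, balance of order 0 would force the other to vanish too. So both polynomials

$$F_a(\theta)=\sum_{w_1,\dots,w_K}q_a(w_1,\dots,w_K)\prod_k\theta_{kw_k}$$

are positive on the open orthant $\{\theta_{kw}>0\}$. At the point $\theta(X)$ with coordinates $f_k(w\mid X)$, conditional independence gives

$$F_a=\mathrm E[q_a(W)\mid X],\qquad \partial F_a/\partial\theta_{kw}=\mathrm E[q_a(W)\mid X,W_k=w].$$

Let $o(X)=e(X)/\{1-e(X)\}$. Every category has positive probability, so balance of order 1 implies that, almost surely,

$$F_0=o(X)F_1\quad\text{and}\quad\nabla F_0=o(X)\nabla F_1\quad\text{at }\theta(X).$$

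Thus $\theta(X)$ is a critical point of $F_0/F_1$, and $o(X)$ is a critical value.

The critical values of this smooth rational function have measure zero, by Sard's theorem. By the Tarski–Seidenberg theorem they form a semialgebraic subset of $\mathbb R$, that is, a finite union of points and intervals (Bochnak, Coste, & Roy, 1998). There are therefore finitely many of them. ∎

### Proof of Proposition 2

Fix an item. Write $f,f'$ for its two class distributions and $B=\sum\sqrt{ff'}$. Admissibility for $f$ means that $v\le1$ and $\sum f/(2-v)\le1/2$. For any distribution $m$ on the categories, Cauchy–Schwarz then gives $(\sum\sqrt{mf})^2\le\frac12\sum m(2-v)$, or

$$\sum mv\le2-2\Big(\sum\sqrt{mf}\Big)^2.\tag{A1}$$

Take $m=(\sqrt f+\sqrt{f'})^2/(2+2B)$. The right side is $1-B$ for both $f$ and $f'$. A minimum is at most an average, so $\mathcal C_{xy}\le\mathcal H_{xy}$.

For the lower bounds, set

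$$v=2-\frac{2(1+B)\sqrt f}{\sqrt f+\sqrt{f'}},\qquad v'=2-\frac{2(1+B)\sqrt{f'}}{\sqrt f+\sqrt{f'}}.$$

Then $(v+v')/2=1-B$ and $\sum f/(2-v)=\sum f'/(2-v')=1/2$. Since $v,v'<2$ and $u\mapsto1/(2-u)$ is convex for $u<2$, the scores $v/2$ and $v'/2$ are admissible. With $\lambda=1/2$, they give the value $\mathcal H_{xy}/2$ in (3).

Finally, $v\le1$ exactly when $\sqrt{f'/f}\le1+2B$, and similarly for $v'$. Under the ratio condition, $\sqrt{f'/f}$ and its reciprocal are at most $1+\sqrt2$. Hence $f+f'\le2\sqrt2\sqrt{ff'}$, and summing gives $1+2B\ge1+\sqrt2$. So $v,v'$ themselves are admissible, and they give the value $\mathcal H_{xy}$. ∎

### Two lemmas

**Lemma 1.** *Fix two classes, labeled 1 and 2. There are distributions $m_k$, and scores $v_{kx}$ admissible for $f_k(\cdot\mid x)$ with values in $[-7,1]$, with the following properties for $x=1,2$.*

*(a) The sums $V_x(w)=\sum_kv_{kx}(w_k)$ satisfy $\max(V_1,V_2)\ge\mathcal C_{12}$ at every response pattern.*

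*(b) $\sum_k\sum_wm_k(w)v_{kx}(w)=\mathcal C_{12}$.*

*(c) For some $\omega_{kx}\ge0$, the function $h_{kx}=\omega_{kx}f_k(\cdot\mid x)/(2-v_{kx})^2$ satisfies $h_{kx}\le m_k$ and $\sum_wh_{kx}v_{kx}(2-v_{kx})=0$. Moreover, $v_{kx}=1$ wherever $h_{kx}<m_k$.*

*Proof.* If $\mathcal H_{12}=0$, take $v_{kx}=0$, $m_k=f_k(\cdot\mid1)$ and $\omega_{kx}=4$. Now assume $\mathcal H_{12}>0$.

Let $\kappa_k$ be the $k$th minimum in (3). We may require $\kappa_k\ge0$, because both scores of an item can be replaced by zero. With $B_k$ as in the preceding proof, (A1) with $m=f_k(\cdot\mid2)$ gives

$$\kappa_k\le2\lambda(1-B_k^2)\le4\lambda(1-B_k).$$

Symmetrically, $\kappa_k\le4(1-\lambda)(1-B_k)$. The value $\mathcal H_{12}/2$ is attainable, so we may require $\lambda\in[1/8,7/8]$. Then $\kappa_k\ge0$ forces all scores to be at least $-7$. By compactness the supremum is attained. A maximizer $(\lambda,v_{k1},v_{k2})$ satisfies (a).

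Let $\mathcal U$ be the set of all vectors $(\lambda v_k+(1-\lambda)v_k')_k$ allowed in (3). It is the convex hull of two convex sets. We have $\mathcal C_{12}=\sup_{u\in\mathcal U}\min_m\sum_k\sum_wm_ku_k$, where $m$ ranges over a product of simplices.

The order of optimization can be exchanged for a bilinear function on two convex sets when one is compact (Sion, 1958). So some $m$ satisfies $\sum_k\sum_wm_ku_k\le\mathcal C_{12}$ for all $u\in\mathcal U$. Both $(v_{k1})_k$ and $(v_{k2})_k$ belong to $\mathcal U$, and their $\lambda$-average has value at least $\mathcal C_{12}$. This proves (b). It also shows that each $v_{kx}$ maximizes $\sum_wm_kv$ over admissible $v$.

The score $v=-1$ satisfies the constraints strictly, so the Karush–Kuhn–Tucker conditions hold at $v_{kx}$. They give $m_k=h_{kx}+r$, with $r\ge0$, $r(1-v_{kx})=0$ and $\omega_{kx}\sum_wf_k(w\mid x)v_{kx}/(2-v_{kx})=0$. This is (c). ∎

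For real functions on response patterns, write $\langle q,\mu\rangle=\sum_wq(w)\mu(w)$. Let $\mathcal V_x$ be the span of the functions

$$\phi(w_S)\prod_{k\notin S}f_k(w_k\mid x),\qquad|S|\le s,$$

with $\phi$ arbitrary. Fix $a$ and put $\gamma_x=1/\mathrm P(A=a\mid X=x)$. Condition (1) for $q=q_a$ is equivalent to

$$\langle q,\mu\rangle=\gamma_x\langle1,\mu\rangle\quad\text{for all }x\text{ and all }\mu\in\mathcal V_x.\tag{A2}$$

We use the injective tensor norm

$$N(\mu)=\sup\Big|\sum_w\mu(w)\prod_kz_k(w_k)\Big|,$$

where the supremum is over complex functions with $|z_k|\le1$. Note that $|\langle1,\mu\rangle|\le N(\mu)\le\|\mu\|_1$.

**Lemma 2.** *Let $V(w)=\sum_kv_k(w_k)$, with $v_k$ admissible for $f_k(\cdot\mid x)$. For $\mu\in\mathcal V_x$ and $0<\eta<1/2$,*

$$N(\mathrm e^{\eta V}\mu)\le(1-2\eta)^{-s/2}N(\mu).$$

*Proof.* Put $t=\sqrt{1-2\eta}$ and fix functions $|z_k|\le1$. Consider one item and drop its index. Let $y(w)=t\mathrm e^{\eta v(w)}z(w)$. Then

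$$|y|\le\frac t{1-\eta v}\le\frac t{1-\eta}<1.$$

For each category, the points $b$ of the unit disc with $|b-y|\le t|1-\bar yb|$ form a closed disc. Its center and radius are

$$b_0=\frac{(1-t^2)y}{1-t^2|y|^2},\qquad r=\frac{t(1-|y|^2)}{1-t^2|y|^2}.$$

Therefore

$$|b_0|-r=\frac{|y|-t}{1-t|y|}\le\frac{tv}{2-v},$$

where the inequality follows by increasing $|y|$ to $t/(1-\eta v)$. Admissibility gives $|\sum fb_0|\le\sum fr$. So the points

$$b(w)=b_0(w)-r(w)\,\frac{\sum fb_0}{\sum fr}$$

lie in their respective discs and satisfy $\sum fb=0$.

For each category, let $\sigma=(y-b)/\{t(1-\bar by)\}$, so that $|\sigma|\le1$. The function $\varphi(\zeta)=(b+\sigma\zeta)/(1+\bar b\sigma\zeta)$ maps the unit disc holomorphically into itself, with $\varphi(0)=b$ and $\varphi(t)=y$.

Do this for every item and category, and set

$$\Psi(\zeta)=\sum_w\mu(w)\prod_k\varphi_{kw_k}(\zeta).$$

Then $|\Psi|\le N(\mu)$ on the unit disc. Each spanning function of $\mathcal V_x$ contributes at least $K-s$ factors $\sum_wf_k(w\mid x)\varphi_{kw}(\zeta)$, and each of these vanishes at 0. So $\Psi$ vanishes there to order at least $K-s$. The Schwarz lemma gives $|\Psi(t)|\le t^{K-s}N(\mu)$.

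Since $\Psi(t)=t^K\sum_w\mathrm e^{\eta V(w)}\mu(w)\prod_kz_k(w_k)$, the claim follows. ∎

### Proof of Theorem 2, part 1

**Step 1: multiplication by a function of a sum.** Let $V$ be a sum of item scores with $|V|\le7K$, and let $g:\mathbb R\to[0,1]$ be 2-Lipschitz. Then, for every $\mu$,

$$N(g(V)\mu)\le L\,N(\mu),\qquad L=c_0\sqrt K,\tag{A3}$$

where $c_0\ge1$ is an absolute constant.

To see this, multiply $g$ by the trapezoid that equals 1 on $[-7K,7K]$ and vanishes outside $[-7K-1,7K+1]$. The product and its derivative have $L^2$ norm $O(\sqrt K)$. By Cauchy–Schwarz and Plancherel, its Fourier transform has $L^1$ norm $O(\sqrt K)$. Multiplication by $\mathrm e^{\mathrm i\xi V}$, for real $\xi$, preserves $N$. Fourier inversion now gives (A3).

**Step 2: an approximate classifier.** For $x\ne y$, let $V_{xy}$ be the sum of the class-$x$ scores that Lemma 1 provides for the pair $\{x,y\}$. Then $\max(V_{xy},V_{yx})\ge\mathcal C$. Put

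$$\chi(u)=\min\{1,(1+u)_+\},\qquad\chi_{xy}=\chi(V_{xy}-\mathcal C),\qquad\eta=\frac{\mathcal C-s}{4K}.$$

We have $0<\eta\le1/4$, because $\mathcal C\le K$. The function $\chi(u)\mathrm e^{-\eta u}$ is 2-Lipschitz with values in $[0,1]$, and $(1-2\eta)^{-1/2}\le\exp(\eta+2\eta^2)$. So (A3) and Lemma 2 give, for $\mu\in\mathcal V_x$,

$$N(\chi_{xy}\mu)\le L\mathrm e^{-\eta\mathcal C}(1-2\eta)^{-s/2}N(\mu)\le L\varepsilon N(\mu),\qquad\varepsilon=\exp\Big\{-\frac{(\mathcal C-s)^2}{8K}\Big\}.\tag{A4}$$

Define $\tau_x=\prod_{y\ne x}(1-\chi_{xy})$, which takes values in $[0,1]$. Where $\tau_x>0$ we have $V_{xy}<\mathcal C$, hence $\chi_{yx}=1$, for every $y\ne x$. Thus the $\tau_x$ have disjoint supports, and $\tau_x=\tau_x\chi_{yx}$.

Also, $1-\tau_x$ telescopes into $M-1$ terms. Each is some $\chi_{xy}$ times at most $M-2$ factors $1-\chi_{xy'}$. By (A3) and (A4), for all $x,y$ and $\mu\in\mathcal V_y$,

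$$N\big((\tau_x-1\{x=y\})\mu\big)\le\delta N(\mu),\qquad\delta=ML^M\varepsilon.\tag{A5}$$

Since $\varepsilon\le K^{-c^2/8}$, we can choose $c$ so that $2M\delta\max_x\gamma_x\le1/K$ for all $K\ge2$ and both $a$. In particular, $M\delta\le1/2$.

**Step 3: exact correction.** Let $\nu=\sum_y\mu_y$ with $\mu_y\in\mathcal V_y$, and put $\Sigma=\sum_yN(\mu_y)$. By (A5), $N(\tau_x\nu-\mu_x)\le\delta\Sigma$. Summing over $x$ and using the disjoint supports,

$$\Sigma\le\sum_x\|\tau_x\nu\|_1+M\delta\Sigma\le\|\nu\|_1+\Sigma/2.$$

Hence $\Sigma\le2\|\nu\|_1$. In particular, $\nu$ determines the $\mu_y$.

The linear functional $\nu\mapsto\langle1,\mu_x\rangle-\langle\tau_x,\nu\rangle$ is therefore well defined on $\sum_y\mathcal V_y$, and it is bounded by $2\delta\|\nu\|_1$. By the Hahn–Banach theorem it is represented by a function bounded by $2\delta$. Adding this function to $\tau_x$ gives $\rho_x$ with

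$$|\rho_x-\tau_x|\le2\delta,\qquad\langle\rho_x,\mu\rangle=1\{x=y\}\langle1,\mu\rangle\quad\text{for }\mu\in\mathcal V_y.$$

Then $q=\gamma_{\min}+\sum_x(\gamma_x-\gamma_{\min})\rho_x$ satisfies (A2). With $\tau_x$ in place of $\rho_x$, it would lie in $[\gamma_{\min},\gamma_{\max}]$. The replacement changes it by at most $2M\delta\gamma_{\max}\le1/K$. ∎

### Proof of Theorem 2, part 2

Orders above $K$ impose the same conditions as order $K$. Order $K$ is impossible, since it would require $q(w)=\gamma_x$ for all $x$. So assume $s<K$.

Label the classes so that $\mathcal C=\mathcal C_{12}$, and put $d=\sqrt{K\log K}$. Suppose $q\ge0$ satisfies (A2) with $s\ge\mathcal C+c_1d$, where $c_1$ is a large absolute constant. We show that $\gamma_1/\gamma_2=1+o(1)$. Throughout, $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ and are uniform in everything else.

**Step 1: an auxiliary distribution.** Use the objects of Lemma 1. Let $\tilde{\mathrm E}$ refer to independent triples $(W_k,J_{k1},J_{k2})$, where $W_k\sim m_k$. Given $W_k=w$, the labels $J_{kx}\in\{0,1\}$ are independent and equal 0 with probability $h_{kx}(w)/m_k(w)$.

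Put $u_{kx}=(1-J_{kx})v_{kx}(W_k)/2$, which lies in $[-7/2,1/2]$. Lemma 1(c) gives

$$2u_{kx}+J_{kx}=v_{kx}(W_k),\qquad\tilde{\mathrm E}[u_{kx}(1-u_{kx})]=0,\tag{A6}$$

$$\tilde{\mathrm E}\big[(1-u_{kx})^2\,1\{J_{kx}=0,W_k=w\}\big]=\omega_{kx}f_k(w\mid x)/4.\tag{A7}$$

Let

$$U_x=\sum_ku_{kx}(1-u_{kx}),\qquad D=d^{-2}\sum_{x=1}^2\{(V_x-\mathcal C)^2+U_x^2\}.$$

By Lemma 1(b) and (A6), each squared quantity is a centered sum of $K$ bounded independent terms. Hence $\tilde{\mathrm E}D=O(1/\log K)$ and $D=O(K)$.

**Step 2: a low-order tilt.** Fix $x\in\{1,2\}$ and drop it from $u_k$ and $J_k$. Let $J=\{k:J_k=1\}$ and $n=\lceil4d\rceil\le5d$. Define the random polynomial

$$\Phi(\zeta)=\zeta^{|J|}\Big(\frac{1+\zeta^2}2\Big)^n\prod_{k\notin J}(1-u_k+u_k\zeta^2),$$

which has $\Phi(1)=1$. Let $\pi_x$ be the sum of its coefficients of degree at most $s-2$. Explicitly,

$$\pi_x=\sum_{I\subseteq J^c}\ell(|J|+2|I|)\,P_I,\qquad P_I=\prod_{k\in I}u_k\prod_{k\in J^c\setminus I}(1-u_k),$$

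where $\ell(j)=\mathrm P\{j+2\,\mathrm{Bin}(n,1/2)\le s-2\}$. We claim that

$$\tilde{\mathrm E}[q(W)\pi_x^2R]=\gamma_x\tilde{\mathrm E}[\pi_x^2R]\qquad\text{for }R=1\text{ and }R=D.\tag{A8}$$

Split according to the value of $J$, expand $\pi_x^2$ into products $P_IP_{I'}$, and expand $R$ into terms that involve at most two triples. A nonzero term has $|J\cup I\cup I'|\le s-2$. So in each term, all but at most $s$ items contribute the factor (A7). The function $w\mapsto\tilde{\mathrm E}[\pi_x^2R\,1\{W=w\}]$ therefore belongs to $\mathcal V_x$, and (A2) gives (A8).

**Step 3: $\pi_x$ is close to 1 in mean square.** We have $\sum_IP_I=1$. On each event that fixes $J$, distinct $P_I$ are orthogonal, by (A6).

Also by (A6), the numbers $\tilde{\mathrm E}[(1-u_k)^21\{J_k=0\}]$, $\tilde{\mathrm E}J_k$ and $\tilde{\mathrm E}u_k^2=\tilde{\mathrm E}u_k$ sum to 1. Let $\Gamma_k$ be independent variables that take the values $0,1,2$ with these respective probabilities. Their sum has mean $\mathcal C$.

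The expectation of $P_I^2$ on the event that fixes $J$ is the probability that $\Gamma_k$ equals 1 on $J$, 2 on $I$ and 0 elsewhere. Since $0\le\ell\le1$, and $\ell(j)=1$ for $j\le s-2-2n$, Hoeffding's inequality gives, for $c_1\ge14$,

$$\tilde{\mathrm E}(1-\pi_x)^2\le\mathrm P\Big(\sum_k\Gamma_k>s-2-2n\Big)\le\exp\Big\{-\frac{(2d)^2}{2K}\Big\}=K^{-2}.$$

Consequently,

$$\tilde{\mathrm E}\pi_x^2=1+o(1),\qquad\tilde{\mathrm E}[\pi_x^2D]\le2\tilde{\mathrm E}D+O(K)\,K^{-2}=o(1).\tag{A9}$$

**Step 4: $\pi_x$ is uniformly close to 1 on $\{D\le1\}$.** Let $\eta=d/K$ and $\zeta^2=\mathrm e^{\eta+\mathrm i\vartheta}$. For $u\in[-7/2,1/2]$, the inequality $y\le\mathrm e^{y-1}$ gives

$$\begin{aligned}|1-u+u\zeta^2|^2&=\{1+u(\mathrm e^\eta-1)\}^2-2u(1-u)\mathrm e^\eta(1-\cos\vartheta)\\&\le\exp\{2\eta u+O(\eta^2)-2u(1-u)\mathrm e^\eta(1-\cos\vartheta)\}.\end{aligned}$$

Apply this to each item factor of $\Phi$, and with $u=1/2$ to the $n$ extra factors. By (A6),

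$$|\Phi(\zeta)|^2\le\exp\{\eta(V_x+n)+O(\log K)-2(U_x+n/4)\mathrm e^\eta(1-\cos\vartheta)\}.$$

On $\{D\le1\}$ we have $U_x+n/4\ge0$ and $V_x+n\le\mathcal C+6d$. Now sum Cauchy's estimates for the coefficients of degree at least $s-1$, on the circle $|\zeta|=\mathrm e^{\eta/2}$. Since $\eta d=\log K$,

$$|1-\pi_x|\le O(1/\eta)\exp\Big\{\frac\eta2(\mathcal C+6d-s)+O(\log K)\Big\}\le K^{O(1)-c_1/2}.$$

The constants on the right do not depend on $c_1$, so this is $o(1)$ when $c_1$ is large enough.

**Step 5: comparison of the two classes.** We have $1-D\le1\{D\le1\}\le1$. Multiply by $q\pi_x^2$, which is nonnegative; this is the only use of $q\ge0$. Then (A8) and (A9) give

$$\tilde{\mathrm E}[q\,\pi_x^2\,1\{D\le1\}]=\gamma_x\{1+o(1)\}.$$

By Step 4,

$$\tilde{\mathrm E}[q\,1\{D\le1\}]=\gamma_x\{1+o(1)\}\qquad\text{for }x=1,2.$$

The left side does not depend on $x$, whereas $\gamma_1\ne\gamma_2$. This is a contradiction once $K$ exceeds some $K_0$ that depends only on the propensity scores.

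Finally, choose $c\ge c_1$ so that $c\sqrt{K\log K}\ge K$ for $2\le K\le K_0$. For these $K$ the hypothesis forces $s\ge K$, which was excluded at the start. ∎

### Proof of Corollary 1

By Theorem 2, it suffices to compute $\mathcal C/K$. If $p\ge(2-\sqrt2)/4$, then $(1-p)/p\le3+2\sqrt2$, and Proposition 2 applies.

Otherwise $4p(1-p)\le(1-2p)^2$. Let an admissible score take the value $2-y$ at the incorrect response and $2-y'$ at the correct one. Admissibility implies $y\ge1$ and $y'\ge2(1-p)y/(y-2p)$.

The function $y+2(1-p)y/(y-2p)$ has derivative $1-4p(1-p)/(y-2p)^2$, which is nonnegative for $y\ge1$. So the average of the two score values is at most

$$2-\frac12\Big\{1+\frac{2(1-p)}{1-2p}\Big\}=\frac{1-4p}{2-4p}.$$

This bounds each minimum in (3). Equality holds with $\lambda=1/2$ when each class uses the admissible score with $y=1$ and $y'=2(1-p)/(1-2p)$. ∎
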